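# A MULTIPLIER METHOD WITH $\tilde O(\sqrt n)$ STEPS FOR CONVEX QUADRATIC AND EIGENVALUE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two nonlinear minimax problems in $n$ variables are considered. The objective is either the maximum of $m$ convex quadratic functions or the largest eigenvalue of an affine symmetric matrix function of order $m$. A power transformation is shown to give a self-concordant barrier with parameter $O(n\ln^7(mn))$ for every nonempty bounded set defined by $m$ strict convex quadratic inequalities or by a strict linear matrix inequality of order $m$. This extends the Lee–Sidford barrier from polytopes to spectrahedra.

The barrier is evaluated by a multiplier iteration that converges linearly from any starting point. As a result, both minimax problems can be solved on a given cube, to relative accuracy $\varepsilon$, in $\sqrt n\,\ln^{O(1)}(mn)\ln(2/\varepsilon)$ deterministic steps. In exact real arithmetic with spectral decompositions, a step has the same order of cost as a dense Newton step for the logarithmic barrier.

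**Key words.** minimax problem, multiplier method, self-concordant barrier, Lewis weights, semidefinite programming

**AMS subject classifications.** 90C47, 90C51, 90C22

## 1. Introduction

We consider the problem

$$F^*=\min\{F(x)\mid x\in K\},\tag{1}$$

where $K\subset R^n$ is a cube. Either $F=\max_{1\le i\le m}f_i$ with convex quadratic $f_i$, or $F(x)=\lambda_{\max}(F_0+\sum x_jF_j)$ with symmetric matrices $F_j$ of order $m$. We assume $m,n\ge2$ and are mainly interested in $m\gg n$.

Polyak [15] pointed out that general nonsmooth methods, including the ellipsoid method with its ratio $1-(2n^2)^{-1}$, gain little from the smoothness of the $f_i$. He combined a monotone transformation with multiplier updates, so that Newton-type steps could be used. His estimates rest on second-order sufficient conditions, and their constants depend on the problem. We ask what global rate steps of this cost can give without such conditions, and whether that rate must deteriorate as $m$ grows.

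A self-concordant barrier with parameter $\nu$ gives the ratio $1-c/\sqrt\nu$ per Newton step [13]. The logarithmic barrier has $\nu=m$. The universal and entropic barriers [13], [4] have $\nu=O(n)$, but their evaluation requires $n$-dimensional volumes or integrals.

Among barriers computed by linear algebra, the volumetric-logarithmic barrier of Vaidya and Atkinson [19] has $\nu=O(\sqrt{mn})$ for linear inequalities. That bound was extended to matrix inequalities in [13], [1] and to quadratic inequalities in [2]; see also [7]. Lee and Sidford [8] then reached $\nu=n\ln^{O(1)}m$ for linear inequalities, using Lewis weights [9]. To our knowledge, $O(\sqrt{mn})$ has remained the best such bound for the two nonlinear classes. For maxima of least-squares functions, Manoj and Patel [10] remove the polynomial dependence on $m$, but their number of steps is polynomial in $1/\varepsilon$.

In this paper a barrier with $\nu=O(n\ln^7(mn))$ is constructed for both classes (Theorem 1). A cube admits no barrier with $\nu<n$ [13], so the parameter is optimal up to the logarithmic factor. The gradient and an approximate Hessian are obtained after $O(\ln^2(mn))$ multiplier updates (Proposition 2 and Lemma 1). Up to logarithms, the number of steps thus falls from $(mn)^{1/4}$ to $\sqrt n$. This holds for (1), and also for semidefinite programs with a bounded feasible set and a given well-centered interior point (Theorem 2).

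All counts refer to exact real arithmetic, with $O(r^3)$ operations charged for a power of a symmetric matrix of order $r$. The symbol $\tilde O$ hides powers of $\ln(mn/\varepsilon)$. For $m\ge n$ dense quadratic functions our total is $\tilde O(mn^{5/2})$ operations. The logarithmic barrier needs $\tilde O(m^{3/2}n^2)$, and cutting planes [18] need $\tilde O(mn^3)$. For one large dense matrix the gain is in the number of steps, and no improvement over cutting planes in total work is claimed. For linear $f_i$ we do not improve on [8].

For diagonal matrices our barrier is, up to normalization, that of [8]. The basis at which its defining minimum is attained is the Schatten-class Lewis basis known in Banach space theory [17], [11]. The difficulty is that the multipliers are now matrices, which do not commute with the variations of the constraint. We obtain the curvature of the barrier from the second-order difference between a segment and a geodesic of the positive definite cone; for geodesic convexity see [16]. A trace inequality replaces the coordinatewise stability of weights used in the linear case.

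## 2. Power transformation of the constraints

In this section the barrier is defined and its derivatives are estimated. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

Let $S(x)=A_0+A(x)$ be symmetric, with $A$ linear. Suppose that

$$\Omega=\{x\in R^n: S(x)\succ0\}\ \text{ is nonempty and bounded.}\tag{2}$$

Then $A$ is injective. For $x\in\Omega$ and $h\in R^n$ set $X_h=S(x)^{-1/2}A(h)S(x)^{-1/2}$. If $\|X_h\|<1$, then $x+h\in\Omega$. Two cases are treated together.

*Case* (a). The matrix $S$ is arbitrary, of order $m$. Set $B_h=X_h$.

*Case* (b). The set $\Omega$ is given by $s_i(x)=l_i(x)-\|R_ix\|^2>0$, $i=1,\dots,m$, with affine $l_i$. As in [2], we take $S$ block diagonal, with blocks

$$S_i(x)=\begin{pmatrix}I&R_ix\\ (R_ix)^T&l_i(x)\end{pmatrix},\qquad \det S_i=s_i .$$

Let $X_h^i$ be the blocks of $X_h$. Let $B_h$ be the block diagonal matrix with $m$ rows whose $i$th block is the row $\operatorname{vec}(X_h^i)^T$. Note that $\|X^i_h\|_F^2=h^TH_ih$, where $H_i=(-\ln s_i)''(x)$.

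In case (b) we shall need the inequality

$$\|X^i_{h'}\|_F^2\,\|X^i_h\|_F^2\le6\,\|X^i_{h'}X^i_h\|_F^2 .\tag{3}$$

To verify it, replace $S_i^{1/2}$ by the lower triangular Cholesky factor. This conjugates all the $X_h^i$ by one orthogonal matrix and brings them to the form $\left(\begin{smallmatrix}0&b\\ b^T&\alpha\end{smallmatrix}\right)$. The left side of (3) is then $(2\|b'\|^2+\alpha'^2)(2\|b\|^2+\alpha^2)$, while

$$\|X^i_{h'}X^i_h\|_F^2=\|b'\|^2\|b\|^2+\alpha^2\|b'\|^2+\alpha'^2\|b\|^2+(b^Tb'+\alpha\alpha')^2 .$$

It remains to use $(\alpha\alpha')^2\le2(b^Tb'+\alpha\alpha')^2+2\|b\|^2\|b'\|^2$.

Fix

$$q=2+\lceil\ln(mn)\rceil,\qquad p=2q.$$

For a nonsingular matrix $C$ with columns $c_1,\dots,c_n$ set

$$B=(B_{c_1},\dots,B_{c_n}),\qquad T=BB^T,\qquad \Gamma_{jk}=\operatorname{tr}(B_{c_j}^TT^{q-1}B_{c_k}).$$

The matrix $T$ has order $m$. In case (b) it is diagonal, with entries $T_i=\operatorname{tr}(C^TH_iC)$. We apply the transformation $t\mapsto t^q$ to $T$ and define

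$$\Lambda(x,C)=p^{-1}\operatorname{tr}T^q-\ln|\det C|,\qquad \psi(x)=\min_C\Lambda(x,C).\tag{4}$$

The multiplier associated with $(x,C)$ is the positive semidefinite matrix

$$W=\tfrac12\Big(T^q+\sum_jX_{c_j}T^{q-1}X_{c_j}\Big)\ \text{ in case (a)},\qquad W=\bigoplus_iT_i^{q-1}\sum_j(X^i_{c_j})^2\ \text{ in case (b)}.$$

The quantities $T$, $W$ and $\Lambda$ depend on $C$ only through $G=CC^T$. Moreover, $\operatorname{tr}W=\operatorname{tr}T^q=\operatorname{tr}\Gamma$, and

$$\operatorname{tr}(WX_h^2)\ge\tfrac16\operatorname{tr}(T^qB_hB_h^T).\tag{5}$$

Inequality (5) is immediate in case (a) and follows from (3) in case (b).

The required estimates for noncommuting matrices are contained in the next statement.

**PROPOSITION 1.** *Let $D$ be symmetric. For symmetric $Y$ put*

$$g(Y)=(2p)^{-1}\operatorname{tr}(e^YD)^p,\qquad |Y|_D^2=\operatorname{tr}(D^pY^2).$$

*Then the derivatives of $g$ at zero satisfy*

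$$g'[Y]=\tfrac12\operatorname{tr}(D^pY),\qquad 0\le g''[Y,Y]\le\tfrac p2|Y|_D^2,\qquad |g'''[Y,Y,Y]|\le\tfrac{p^2}2\|Y\|\,|Y|_D^2 .$$

*Proof.* The first formula is clear. Let $D=\operatorname{diag}(d_i)$. Differentiating $g(tY)$ twice gives

$$g''[Y,Y]=\frac12\sum_{i,j}Y_{ij}^2\sum_{a=0}^{p-1}d_i^ad_j^{p-a}=\frac14\sum_{i,j}Y_{ij}^2(d_i+d_j)^2\sum_{a=0}^{q-1}d_i^{2a}d_j^{2(q-1-a)},$$

where the second equality follows by symmetrizing in $i,j$. The last expression is nonnegative. The middle one is at most $\frac p2|Y|_D^2$, because $|d_i|^a|d_j|^{p-a}\le\frac apd_i^p+(1-\frac ap)d_j^p$.

The third derivative of $\operatorname{tr}(e^{tY}D)^p$ at zero is a sum of $p^3$ terms $\operatorname{tr}(YD^{a_1}YD^{a_2}YD^{a_3})$, with integers $a_k\ge0$ whose sum is $p$. It suffices to bound each of them by $\|Y\||Y|_D^2$. By continuity we may assume that $D$ is nonsingular. Write $D=U|D|$, where $U$ is diagonal and orthogonal, and consider

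$$E(z)=\operatorname{tr}\big(YU^{a_1}|D|^{z_1}\,YU^{a_2}|D|^{z_2}\,YU^{a_3}|D|^{z_3}\big),\qquad \operatorname{Re}z_k\ge0,\quad \sum z_k=p.$$

By the three-lines theorem, the supremum of $|E|$ over $\operatorname{Im}z$ is a logarithmically convex function of $\operatorname{Re}z$. It is therefore largest at a vertex of the simplex. At a vertex, $E$ has the form

$$\operatorname{tr}\big(|D|^{p/2}Y\,U_1YU_2\,Y|D|^{p/2}U_3\big)$$

with unitary $U_k$. Its modulus is at most $\|Y\|\,\||D|^{p/2}Y\|_F^2=\|Y\||Y|_D^2$. ∎

We can now state the main result.

**THEOREM 1.** *Let (2) hold in case* (a) *or* (b). *Then the following are true for all $x\in\Omega$ and $h\in R^n$.*

(i) *The minimum in (4) is attained, and $C$ is a minimizer if and only if $\Gamma=I$. The corresponding $G$ is unique and is a smooth function of $x$.*

(ii) *Let $W$ correspond to a minimizer, and put $N(h)=\operatorname{tr}(WX_h^2)$. Then $\operatorname{tr}W=n$ and*

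$$\|X_h\|\le7N(h)^{1/2}.\tag{6}$$

(iii) *We have $\psi'(x)[h]=-\operatorname{tr}(WX_h)$ and*

$$N(h)\le\psi''(x)[h,h]\le(2p+1)N(h),\qquad |\psi'''(x)[h,h,h]|\le46p^{7/2}N(h)^{3/2}.\tag{7}$$

(iv) *For $\beta=529p^7$, the function $\Phi=\beta\psi$ is a self-concordant barrier for $\Omega$ with parameter $\nu=\beta n$. That is, $\Phi\to\infty$ at the boundary of $\Omega$, and*

$$|\Phi'''[h,h,h]|\le2\Phi''[h,h]^{3/2},\qquad \Phi'[h]^2\le\nu\,\Phi''[h,h].$$

*Proof.* (i) For $h=C\xi$ we have $B_h=B(\xi\otimes I)$. Hence

$$B_hB_h^T\preceq\|\xi\|^2T,\qquad \operatorname{tr}(T^{q-1}B_hB_h^T)=\xi^T\Gamma\xi.\tag{8}$$

If $\xi\ne0$, then $B_h\ne0$ and its range lies in that of $T$. Thus $\Gamma\succ0$.

Every positive definite matrix equals $Ce^{2Z}C^T$ for exactly one symmetric $Z$. Replacing $C$ by $Ce^Z$ changes $T$ into $T_Z=B(e^{2Z}\otimes I)B^T$, and $\operatorname{tr}(T^{q-1}T_Z)=\operatorname{tr}(\Gamma e^{2Z})$. Convexity of $\operatorname{tr}T^q$ on the positive semidefinite cone gives

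$$\Lambda(x,Ce^Z)-\Lambda(x,C)\ge\tfrac12\operatorname{tr}\big(\Gamma(e^{2Z}-I)\big)-\operatorname{tr}Z.\tag{9}$$

The right side tends to infinity with $\|Z\|$, so a minimizer exists. Since (9) is an equality at $Z=0$, both sides have the gradient $\Gamma-I$ there. If $\Gamma=I$, the right side is positive for $Z\neq0$, and its second differential at zero is $2\|Z\|_F^2$. This proves the characterization and the uniqueness. Smoothness follows from the implicit function theorem.

(ii) At a minimizer, $\operatorname{tr}W=\operatorname{tr}T^q=n$. Therefore $\|T\|\le n^{1/q}\le e$ and $\operatorname{tr}T\le mn$. Let $h=C\xi$ with $\|\xi\|=1$, and put $\Pi=B_hB_h^T$. By (8),

$$\|X_h\|^2\le\|B_h\|^2\le e.\tag{10}$$

Hölder's inequality in an eigenbasis of $T$, together with (8), gives

$$1=\big(\operatorname{tr}T^{q-1}\Pi\big)^q\le\big(\operatorname{tr}T^q\Pi\big)^{q-1}\operatorname{tr}\Pi\le mn\big(\operatorname{tr}T^q\Pi\big)^{q-1}.$$

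Hence $\operatorname{tr}(T^q\Pi)\ge e^{-1}$, and $N(h)\ge(6e)^{-1}$ by (5). Since $6e^2<49$, we obtain (6).

(iii) We first express $\Lambda$ through the function $g$ of Proposition 1. For the moment $C$ is arbitrary. Set

$$D=\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad \hat Z=0\oplus(Z\otimes I).$$

Then $D^p=T^q\oplus B^TT^{q-1}B$. Let $X$ be symmetric, with the same order and block structure as $S$. In case (a) define

$$X_L=X\oplus0,\qquad X_R=0\oplus(I_n\otimes X),$$

and in case (b) define

$$X_L=0\oplus\Big(I_n\otimes\bigoplus_i(X^i\otimes I)\Big),\qquad X_R=0\oplus\Big(I_n\otimes\bigoplus_i(I\otimes X^i)\Big).$$

The matrices $X_L,X_R,\hat Z$ commute. Put $J(X)=X_L+X_R$. Then $\|J(X)\|\le2\|X\|$ and $J(X)^2\preceq2J(X^2)$. The definitions of $W$ and $\Gamma$ give

$$\operatorname{tr}(D^pJ(X))=2\operatorname{tr}(WX),\qquad |J(X)|_D^2\le4\operatorname{tr}(WX^2),\tag{11}$$

$$\operatorname{tr}(D^p\hat Z)=\operatorname{tr}(\Gamma Z),\qquad |\hat Z|_D^2=\operatorname{tr}(\Gamma Z^2).\tag{12}$$

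Now let $X=X_h$. We have $S(x+th)=S^{1/2}(I+tX)S^{1/2}$. When $x$ is replaced by $x+th$, each $X_c$ therefore becomes

$$O(I+tX)^{-1/2}X_c(I+tX)^{-1/2}O^T .$$

Here $O$ is orthogonal, independent of $c$, and block diagonal in case (b). If $C$ is also replaced by $Ce^{tZ}$, then up to orthogonal conjugation $D$ becomes $e^{Y(t)/2}De^{Y(t)/2}$, where

$$Y(t)=2t\hat Z-J(\ln(I+tX)).$$

Since $\operatorname{tr}D^p=2\operatorname{tr}T^q$, it follows that

$$\varphi_Z(t):=\Lambda(x+th,Ce^{tZ})=g(Y(t))-t\operatorname{tr}Z-\ln|\det C|.$$

The first three derivatives of $Y$ at zero are $Y_1=2\hat Z-J(X)$, $Y_2=J(X^2)$ and $Y_3=-2J(X^3)$. Thus

$$\begin{aligned}
\varphi_Z'(0)&=\operatorname{tr}((\Gamma-I)Z)-\operatorname{tr}(WX),\\
\varphi_Z''(0)&=g''[Y_1,Y_1]+\operatorname{tr}(WX^2),\\
\varphi_Z'''(0)&=g'''[Y_1,Y_1,Y_1]+3g''[Y_1,Y_2]-2\operatorname{tr}(WX^3).
\end{aligned}\tag{13}$$

From now on $C$ is a minimizer, and $N=N(h)$. For every $Z$ we have $\psi(x+th)\le\varphi_Z(t)$, with equality at $t=0$. By (i), a minimizer at $x+th$ has the form $C\exp(tZ_*+O(t^2))$ for some symmetric $Z_*$. A smooth function exceeds its minimum by a quantity of second order in the distance to the minimizer, so

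$$\varphi_{Z_*}(t)-\psi(x+th)=O(t^4).$$

Consequently the first three derivatives of $\psi$ are given by (13) with $Z=Z_*$, and $Z_*$ minimizes $g''[Y_1,Y_1]$. The formula for $\psi'$ follows. Comparing $Z_*$ with $Z=0$, and using Proposition 1 and (11), we obtain

$$0\le g''[Y_1,Y_1]\le g''[J(X),J(X)]\le2pN.$$

This proves the bounds on $\psi''$.

To estimate $\psi'''$, observe that $2\hat Z_*$ is a projection of $J(X)$ onto a subspace, orthogonal with respect to the semidefinite form $g''$. Together with (9) this gives

$$2\|Z_*\|_F^2\le g''[2\hat Z_*,2\hat Z_*]\le g''[J(X),J(X)]\le2pN.$$

From (6), (11), (12) and $p\ge4$ we now obtain

$$|Y_1|_D\le2\sqrt{pN}+2\sqrt N\le3\sqrt{pN},\qquad \|Y_1\|\le2\sqrt{pN}+14\sqrt N\le9\sqrt{pN},$$

$$|Y_2|_D\le2\|X\|\sqrt N\le14N,\qquad |\operatorname{tr}(WX^3)|\le7N^{3/2}.$$

Substitute these bounds in (13), using Proposition 1 and the Cauchy–Schwarz inequality for $g''$. The result is

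$$|\psi'''[h,h,h]|\le\big(\tfrac{81}2p^{7/2}+63p^{3/2}+14\big)N^{3/2}\le46p^{7/2}N^{3/2}.$$

(iv) The bound on $\Phi'''$ follows from (7), because $\sqrt\beta=23p^{7/2}$. Next,

$$\psi'[h]^2\le\operatorname{tr}W\cdot N(h)\le n\psi''[h,h].$$

Finally, $\psi(x)=n/p-\ln|\det C|$, and by (10) the ellipsoid $\{x+C\xi:\|\xi\|\le1/2\}$ lies in the bounded set $\Omega$. Its volume tends to zero as its center approaches the boundary. Hence $\psi(x)\to\infty$. ∎

## 3. Multiplier method

To use Theorem 1 we must solve the inner problem in (4). For fixed $x$ consider the iteration

$$C^{s+1}=C^s\,\Gamma(x,C^s)^{-1/p}.\tag{14}$$

In case (b) it involves one scalar multiplier for each constraint:

$$u_i=\big(\operatorname{tr}(GH_i)\big)^{q-1},\qquad \Gamma=C^T\Big(\sum u_iH_i\Big)C.\tag{15}$$

The matrix $\sum u_iH_i$ is the Hessian of $-\sum u_i\ln s_i$, the ordinary Lagrangian of the transformed constraints.

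The next result is a matrix counterpart of the high-precision algorithms for scalar Lewis weights [5], [6], [14].

**PROPOSITION 2.** *Under the conditions of Theorem 1, put $\delta_s=\Lambda(x,C^s)-\psi(x)$. For every nonsingular $C^0$,*

$$\delta_{s+1}\le(1-q^{-1})\delta_s .$$

*If $C^0=(nH)^{-1/2}$, where $H$ is the Hessian of $-\ln\det S$ at $x$, then $\delta_0\le nq$.*

*Proof.* Write $C=C^s$ and $\Delta=\operatorname{tr}\Gamma-n-\ln\det\Gamma$. The right side of (9) is smallest for $e^{2Z}=\Gamma^{-1}$, where it equals $-\Delta/2$. Thus $\delta_s\le\Delta/2$.

We use the Lieb–Thirring inequality $\operatorname{tr}(P^{1/2}QP^{1/2})^q\le\operatorname{tr}(P^qQ^q)$ for $P,Q\succeq0$; see [3, Chap. IX]. With $P=e^{2Z}\otimes I$ and $Q=B^TB$ it gives

$$\Lambda(x,Ce^Z)-\Lambda(x,C)\le p^{-1}\operatorname{tr}\big(\Gamma(e^{pZ}-I)\big)-\operatorname{tr}Z.$$

For $e^{pZ}=\Gamma^{-1}$ the right side equals $-\Delta/p$, which is at most $-\delta_s/q$. This proves the first assertion.

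For the second, note that $\|B_h\|_F^2=h^THh$. So $\operatorname{tr}T=1$ at $C^0$, and $\Lambda(x,C^0)\le p^{-1}-\ln\det C^0$. Write a minimizer as $C^0E$. At this minimizer,

$$|\det E|^{2/n}\le n^{-1}\|E\|_F^2=\operatorname{tr}T\le em.$$

Therefore $\delta_0\le\ln|\det E|\le\frac n2\ln(em)\le nq$. ∎

Neither estimate depends on the conditioning of the data or on the distance from $x$ to the boundary.

## 4. Lemmas

The first lemma shows that a finite number of updates suffices. The second shows that the exact Hessian of $\Phi$ is never needed. Put $\varkappa=24(2p+1)$ and $\|v\|_M=(v^TMv)^{1/2}$.

**LEMMA 1.** *At any $x\in\Omega$, $O(q^2)$ updates (14) yield a vector $v$ and a positive definite matrix $M$ such that*

$$M\preceq\Phi''(x)\preceq\varkappa M,\qquad \|v-\Phi'(x)\|_{M^{-1}}\le10^{-2}.\tag{16}$$

*Proof.* Set $\eta=10^{-4}\beta^{-1/2}$ and $\delta=(\eta/(8np))^2$. By Proposition 2, $\delta_s\le\delta$ after $O(q\ln(nq))=O(q^2)$ updates. A tilde will mark quantities computed from $C^s$, and unmarked quantities correspond to a minimizer $C$. Since $\tilde W$ and $\tilde T$ depend only on $\tilde G$, we may assume that $C^s=Ce^Z$.

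By (9), every eigenvalue $z$ of $Z$ satisfies $e^{2z}-1-2z\le2\delta$. Hence $\|Z\|\le2\sqrt\delta$. In the Schatten norms,

$$\|\tilde D-D\|_p\le(e^{\|Z\|}-1)\|D\|_p,\qquad \|D\|_p^p=2n.$$

Expanding the $p$th power and applying Hölder's inequality, we get

$$\|\tilde D^p-D^p\|_1\le2n(e^{p\|Z\|}-1)\le\eta.$$

It follows from (11) that $|\operatorname{tr}((\tilde W-W)X)|\le\eta\|X\|$. By (6),

$$|\operatorname{tr}((\tilde W-W)X_h)|\le7\eta N(h)^{1/2},\qquad \tfrac12N(h)\le\operatorname{tr}(\tilde WX_h^2)\le2N(h).$$

Define $v$ by $v^Th=-\beta\operatorname{tr}(\tilde WX_h)$, and define $M$ by

$$h^TMh=\frac\beta2\operatorname{tr}(\tilde WX_h^2)\ \text{ in case (a)},\qquad M=\frac\beta{12}\sum\tilde T_i^qH_i\ \text{ in case (b)}.$$

In case (b), $\sum\tilde T_i^qh^TH_ih$ lies between $\operatorname{tr}(\tilde WX_h^2)$ and $6\operatorname{tr}(\tilde WX_h^2)$, by the definition of $\tilde W$ and (5). So in both cases

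$$\beta N(h)/24\le h^TMh\le\beta N(h).$$

The first part of (16) now follows from (7). The second holds because $7\eta\sqrt{24\beta}<10^{-2}$. ∎

By a *step* we mean either one update (14), or the formation of $v$ and $M$ followed by the solution of a system with $M$. In case (a), the formulas above are evaluated in

$$O(nm^3+n^2m^2+n^3)$$

operations. For block diagonal $S$, the powers of $m$ are replaced by the sums of the same powers of the block orders.

In case (b), (13) shows that $v=\frac\beta2\sum u_i\nabla_x\operatorname{tr}(GH_i(x))$, with $G$ fixed and

$$\operatorname{tr}(GH_i)=s_i^{-2}\,\nabla s_i^TG\nabla s_i-s_i^{-1}\operatorname{tr}(G\nabla^2s_i).$$

Together with (15), this gives $O(mn^2+n^3)$ operations per step. In both cases these are the usual costs of a dense Newton step for the logarithmic barrier.

We recall four properties of self-concordant barriers [12, §§4.1–4.2]. Let $\|\cdot\|_x$ be the norm defined by $\Phi''(x)$, and let $\|\cdot\|_x^*$ be its dual. For a linear function $\ell$ put $f=\ell+\Phi$ and $\lambda=\lambda(\ell,x)=\|f'(x)\|_x^*$.

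(P1) If $\|h\|_x<1$, then $x+h\in\Omega$. If $\|h\|_x\le1/2$, then $f(x+h)\le f(x)+f'(x)[h]+\|h\|_x^2$.

(P2) We have $f(x)-\min f\ge\lambda-\ln(1+\lambda)$. If $\lambda\le1/2$, then $f(x)-\min f\le\lambda^2$.

(P3) If $y\in\Omega$ and $\Phi'(x)[y-x]\ge0$, then $\|y-x\|_x\le3\nu$.

(P4) If $\lambda\le1/20$, then $\ell(x)-\inf_\Omega\ell\le2\nu$.

**LEMMA 2.** *If $\lambda(\ell,x)\le1/4$, then a point $\hat x$ with $\lambda(\ell,\hat x)\le1/20$ can be found in $O(q^3)$ steps.*

*Proof.* At the current point compute $v$ and $M$. Put $r=\ell'+v$ and $\mu=\|r\|_{M^{-1}}$. By (16),

$$\lambda\le\mu+0.01,\qquad \mu\le\sqrt\varkappa\,\lambda+0.01 .$$

If $\mu\le0.04$, stop. Otherwise move by $h=-M^{-1}r/(4\varkappa)$. As long as $\lambda\le1$, we have $\|h\|_x\le\mu/(4\sqrt\varkappa)\le1/2$, and (P1) gives

$$f(x)-f(x+h)\ge\frac{\mu(\mu-0.01)}{4\varkappa}-\frac{\mu^2}{16\varkappa}\ge\frac{\mu^2}{8\varkappa}.$$

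Initially $f(x)-\min f\le1/16$. Since $f$ decreases and $1/16<1-\ln2$, property (P2) keeps $\lambda\le1$. There are therefore $O(\varkappa)=O(q)$ moves, and each takes $O(q^2)$ steps. ∎

## 5. Minimax problem and its dual

We apply the two-stage path-following scheme of [13] to $\Phi$. The quality of a starting point $x^0\in\Omega$ is measured by a number $\sigma\in(0,1]$ such that

$$x^0-\sigma(y-x^0)\in\Omega\qquad\forall y\in\Omega.\tag{17}$$

**THEOREM 2.** *Let (2) hold in case* (a) *or* (b). *Suppose that we are given $x^0$ and $\sigma$ satisfying (17), a linear function $c$, and a number $V>0$ with $\sup_\Omega c-\inf_\Omega c\le V$. Then, for $0<\varepsilon<1$, a point $x\in\Omega$ with $c(x)-\inf_\Omega c\le\varepsilon V$ can be found deterministically in*

$$O\Big(\sqrt n\;q^{13/2}\ln\frac{nq}{\sigma\varepsilon}\Big)$$

*steps.*

*Proof.* If $\lambda(\ell,x)\le1/20$, then $\|\ell'\|_x^*\le2\sqrt\nu$. Multiplying $\ell$ by $1\pm(10\sqrt\nu)^{-1}$ therefore leaves $\lambda\le1/4$, and Lemma 2 restores $\lambda\le1/20$. Call this operation a rescaling. By (P1), the dual local norm of a linear function at any point is at most its variation on $\Omega$.

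Start at $x^0$ with $\ell'=-v$, where $v$ is given by Lemma 1. Then $\lambda\le0.01$. For $y\in\Omega$, property (P3) at $x^0$ applies either to $y$ or to the point in (17). Hence $\|y-x^0\|_{x^0}\le3\nu/\sigma$, and the variation of $\ell$ on $\Omega$ is at most $12\nu^{3/2}/\sigma$. After $O(\sqrt\nu\ln(\nu/\sigma))$ downward rescalings, this variation is at most $0.1$.

Now replace $\ell$ by $\theta c$ with $\theta=0.1/V$. Then $\lambda\le0.05+0.1+0.1$, so Lemma 2 applies again. After $O(\sqrt\nu\ln(\nu/\varepsilon))$ upward rescalings we have $\theta\ge2\nu/(\varepsilon V)$, and (P4) gives the required accuracy. It remains to use $\nu=O(nq^7)$ and the bound $O(q^3)$ for one rescaling. ∎

**COROLLARY.** *Consider problem (1) in either of its two forms. Let $0<\varepsilon<1$, and let $V>0$ with $\max_KF-F^*\le V$ be given. Then a point $x\in K$ with $F(x)-F^*\le\varepsilon V$ can be found in*

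$$O\big(\sqrt n\,\ln^{13/2}(mn)\,\ln(n\ln(mn)/\varepsilon)\big)$$

*steps. A step takes $O(mn^2+n^3)$ operations in the quadratic case and $O(nm^3+n^2m^2+n^3)$ in the eigenvalue case.*

*Proof.* Let $K$ be centered at zero. We minimize $t$ on

$$\Omega=\{(x,t):x\in\operatorname{int}K,\ F(x)<t<F(0)+2V\}.$$

This set is of type (b) or (a), respectively, with $n+1$ variables and $2n+1$ additional blocks of order one. The variation of $t$ on it is at most $3V$.

Take $(0,F(0)+V)$ as the starting point and $\sigma=1/3$. The map in (17) sends $(x,t)\in\Omega$ to $(-x/3,t')$, where

$$F(0)+2V/3<t'<F(0)+5V/3.$$

By convexity, $F(-x/3)\le F(0)+V/3$. So (17) holds, and Theorem 2 applies with $\varepsilon/3$. ∎

No uniqueness, strict complementarity or second-order condition has been used.

*Remark* 1. The multiplier $W$ also solves the dual problem approximately. Let $x$ be the exact minimizer of $\theta c+\Phi$, and put

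$$U=\beta\theta^{-1}S(x)^{-1/2}WS(x)^{-1/2}\succeq0.$$

Theorem 1 gives $\operatorname{tr}(UA(h))=c(h)$ for all $h$. Thus $U$ is feasible for the dual semidefinite program, and the duality gap is $\operatorname{tr}(US(x))=\nu/\theta$. For the logarithmic barrier in case (a), the corresponding gap is $m/\theta$.

*Remark* 2. Theorem 1 does not cover arbitrary smooth convex $f_i$. Suppose, however, that $\rho^{-1}Q_i\preceq f_i''\preceq Q_i$ on $K$, with known matrices $Q_i\succeq0$ and $\rho\ge1$. Then the standard majorization argument reduces the problem to the quadratic case.

Replace each $f_i$ by its tangent quadratic majorant at $x$ with Hessian $Q_i$. If $x^*$ is a solution, then at $x+\rho^{-1}(x^*-x)$ this majorant is at most $(1-\rho^{-1})f_i(x)+\rho^{-1}f_i(x^*)$. Minimizing the maximum of the majorants therefore multiplies $F-F^*$ by at most $1-\rho^{-1}$. Each such subproblem is covered by the Corollary.
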